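\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\cI{\mathcal{I}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\cQ{\mathcal{Q}}
\def\var{\operatorname{var}}
\allowdisplaybreaks

\begin{document}
\title{\Large Limit distributions of the maximum profile binomial likelihood estimator in the Box--Cox model with regular and nonregular errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yu, Chen and Qin (2021) fit the semiparametric Box--Cox model by maximizing a profile binomial likelihood. Their asymptotic normality theorem requires the error distribution function $F$ to stay away from 0 and 1 on the support of the data, which no distribution does. We derive the limit theory of the same estimator without this requirement and without trimming. If the error density $f$ satisfies $\int f^2/\{F(1-F)\}<\infty$, the estimator is root-$n$ asymptotically normal, with four times the covariance matrix previously stated. The data may be unbounded and $f$ need not be continuous. Under mild conditions on the design and the tails, the integral condition is also necessary: when it fails, the estimator converges faster than root-$n$. If $f$ behaves like $s^{\alpha-1}$ at distance $s$ from an endpoint, the rate is $\sqrt n\log n$ with a normal limit for $\alpha=1$, and $n^{1/(2\alpha)}$ with a non-normal limit for $1/2\le\alpha<1$. For the chi-squared errors in the original simulation study, the rate is $n$.

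\medskip\noindent\textsc{Keywords}: Binomial likelihood; Box--Cox transformation; nonregular estimation; rank statistics; U-processes
\end{abstract}

\section{Introduction}

The power transformation of Box and Cox (1964) is a standard way to fit a linear model to a positive response. We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\in\RR^p\times(0,\infty)$, where
\begin{equation}\label{model}
Y^{(\lambda_0)}=X^T\beta_0+\epsilon .
\end{equation}
Here $y^{(\lambda)}=(y^\lambda-1)/\lambda$ for $\lambda\ne0$, and $y^{(0)}=\log y$. The error $\epsilon$ absorbs the intercept and is independent of $X$. Its distribution function $F$ and density $f$ are unknown. The target is $\theta_0=(\lambda_0,\beta_0^T)^T$.

Li, Yu, Chen and Qin (2021), abbreviated LYCQ below, proposed an estimator $\widehat\theta$ that needs no smoothing parameter. It maximizes a sum of Bernoulli log-likelihoods in which $F$ is replaced by the empirical distribution function of the residuals. Their Theorem~1 states that $\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N(0,\frac14\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1})$, for matrices recalled in Section~\ref{sec-main}.

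That theorem leaves the behaviour of $\widehat\theta$ open. Its Condition~2 keeps $F(y^{(\lambda_0)}-x^T\beta_0)$ away from 0 and 1 on a set containing the support of $Z$. This is impossible, because $F(\epsilon)$ is uniform on $(0,1)$. The condition removes the region where the logarithms in the likelihood are unbounded, and we shall see that this region can determine the rate of convergence.

We analyze the unmodified estimator and obtain three results. The first is asymptotic normality, with a corrected covariance matrix, under conditions that the usual error laws meet. The second is a necessary and sufficient condition for a nondegenerate root-$n$ limit. The third gives exact rates and limit laws for errors such as the uniform, exponential and $\chi^2_1$, for which that condition fails.

Section~\ref{sec-lit} describes related work, and Section~\ref{sec-est} rewrites the likelihood in the form we need. The theorems are in Section~\ref{sec-main}. Section~\ref{sec-sim} applies them to the simulation models of LYCQ, and Section~\ref{sec-disc} lists what remains open. Conditions and proofs are in Appendices A and B.

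\section{Existing Methods and Results}\label{sec-lit}

Root-$n$ asymptotically normal estimators of the Box--Cox parameters have been constructed by Foster et al.\ (2001) from a minimum distance criterion, by Shin (2008) from a U-process, and by Becker et al.\ (2021) for partially linear models. Linton et al.\ (2008) and Colling and Van Keilegom (2020) allow a nonparametric regression function. Binomial log-likelihoods summed over thresholds or pairs are used for other transformation models by Hothorn et al.\ (2014) and Yu et al.\ (2021). For $\widehat\theta$ itself, we know of no limit theory beyond that of LYCQ. Our comments on their paper refer to its arXiv version.

Faster rates under endpoint singularities are known in other problems. Smith (1994) obtained the rate $n^{1/\alpha}$ in linear regression with an estimator designed for one-sided errors; see Hall and Van Keilegom (2009) for nonparametric regression. Hodges and Lehmann (1961) observed that a rank test with unbounded scores can have infinite relative efficiency at uniform and exponential errors. Limits defined by optimizing a Gaussian linear form plus a nonquadratic function appear in Knight's (1998) work on $L_1$ regression.

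\section{The Profile Binomial Likelihood}\label{sec-est}

For $\theta=(\lambda,\beta^T)^T$ and $z=(x,y)$, write $v_\theta(z)=y^{(\lambda)}-x^T\beta$ and $V_{\theta,i}=v_\theta(Z_i)$. A subscript 0 stands for $\theta_0$. Let $\widehat G_\theta$ be the empirical distribution function of the $V_{\theta,i}$, and let $\widehat F_\theta=(\widehat G_\theta\vee n^{-2})\wedge(1-n^{-2})$. With $I_{i,j}=I(Y_i\le Y_j)$, the criterion of LYCQ is
\[
\ell(\theta)=\sum_{i,j=1}^n\Big[I_{i,j}\log\widehat F_\theta\{v_\theta(X_i,Y_j)\}+(1-I_{i,j})\log\big(1-\widehat F_\theta\{v_\theta(X_i,Y_j)\}\big)\Big].
\]
The estimator $\widehat\theta$ is any measurable maximizer of $\ell$ over a compact set $\Theta$.

Let $\widehat t_\theta(u)$ be the $\lceil nu\rceil$th smallest residual $V_{\theta,i}$. Define
\begin{align*}
m^-_{\theta,t}(z_1,z_2)&=I\{y_1\le y_2,\ v_\theta(x_1,y_2)<t\},& \mu^-(du)&=I(1/n<u<1)\,du/u,\\
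m^+_{\theta,t}(z_1,z_2)&=I\{y_1>y_2,\ v_\theta(x_1,y_2)\ge t\},& \mu^+(du)&=I(0<u\le1-1/n)\,du/(1-u).
\end{align*}
The value $\widehat G_\theta\{v_\theta(X_i,Y_j)\}$ is at least $1/n$ if $I_{i,j}=1$, and at most $1-1/n$ otherwise. Replacing $\widehat F_\theta$ by $\widehat G_\theta$ therefore changes $\ell$ by at most 2. Let $P$ be the law of $Z$ and $\PP_n$ the empirical measure. The identity $-\log s=\int_s^1du/u$ gives, uniformly in $\theta$,
\begin{equation}\label{rep}
-n^{-2}\ell(\theta)=\sum_\pm\int(\PP_n\times\PP_n)\,m^\pm_{\theta,\widehat t_\theta(u)}\,\mu^\pm(du)+O(n^{-2}).
\end{equation}

\begin{remark}
Formula \eqref{rep} is an instance of the mixture representation of the logarithmic score (Schervish, 1989; Ehm et al., 2016). It is useful here because the kernels are bounded and each $\mu^\pm$ has mass only $\log n$. Moreover, once $Y_j$ is integrated out, the gradient of \eqref{rep} is a difference of two statistics of the log-rank type studied by Ying (1993).
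\end{remark}

\section{Asymptotic Distribution of the Estimator}\label{sec-main}

Let $q$ be the density of $Y^{(\lambda_0)}$, and let $\dot v_\theta=\partial v_\theta/\partial\theta$. Write $[x,t]$ for the point $z=(x,y)$ with $v_0(z)=t$. If $0<F(t)<1$, then $[X,t]$ exists almost surely. We have
\[
\dot v_0[x,t]=\big(\Psi(x^T\beta_0+t),\,-x^T\big)^T,\qquad\text{where }\Psi(0)=0,\quad\Psi'(y^{(\lambda_0)})=\log y .
\]
The function $\Psi$ is strictly convex and extends continuously to the closure of its domain. Put
\begin{gather*}
D(x,t)=\dot v_0[x,t]-E\dot v_0[X,t],\qquad g(x,t)=q(x^T\beta_0+t)D(x,t),\\
\chi(t)=\frac{f(t)\,I\{0<F(t)<1\}}{[F(t)\{1-F(t)\}]^{1/2}},\qquad
L(t)=\begin{cases}1+|t|,&\lambda_0=0,\\ \log(3+|t|),&\lambda_0\ne0,\end{cases}
\end{gather*}
with $0/0=0$, and
\begin{gather*}
\xi(z)=\int\{g(x,t)-Eg(X,t)\}\frac{I\{v_0(z)\le t\}-F(t)}{F(t)\{1-F(t)\}}\,dF(t),\\
\Sigma_1=\int E\{g(X,t)D(X,t)^T\}\chi(t)^2\,dt,\qquad \Sigma_2=\var\{\xi(Z)\}.
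\end{gather*}
These are the matrices of LYCQ, and $\xi$ is the centred version of their $\varphi+\psi$.

Conditions 1--3 in Appendix A ask for an identifiable design, moments of $X$ and $\log Y$, and either a bounded $f$ or a H\"older continuous $F$ together with a bounded density for $X^T\beta_0$.

\begin{theorem}\label{thm1}
Under Conditions 1--3, $\Sigma_2$ is finite and positive definite, and $\widehat\theta-\theta_0=O_p(n^{-1/2})$. If in addition
\begin{equation}\label{J}
\int L(t)^2\chi(t)^2\,dt<\infty,
\end{equation}
then $\Sigma_1$ is finite and positive definite, and
\[
\sqrt n(\widehat\theta-\theta_0)=\Sigma_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi(Z_i)+o_p(1)\rightsquigarrow N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}).
\]
\end{theorem}

Condition \eqref{J} holds for normal, logistic, Laplace and extreme value errors, and for gamma and Weibull errors with shape above one. When $\lambda_0>0$ it holds for all Fr\'echet errors, including those with no mean. It also holds for any compactly supported Lipschitz $f$, since then $f^2\le C\min(F,1-F)$. Theorem~\ref{thm1} thus includes the smooth compact setting that LYCQ had in view. Identifiability and the invertibility of $\Sigma_1$ and $\Sigma_2$, which they assume, are now conclusions.

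\begin{remark}
The factor $1/4$ in LYCQ comes from the proof of Lemma 17 of their supplement. The second-order Taylor expansion of $\PP^2m_{n,h}$ there omits the factor $1/2$.
\end{remark}

The integrability of $\chi^2$ cannot be dispensed with. Condition 4 below is a mild nondegeneracy requirement on $X$.

\begin{theorem}\label{thm2}
Assume Conditions 1, 2, 3(b) and 4. If $\chi^2$ has infinite integral over some bounded interval, then $\widehat\theta-\theta_0=o_p(n^{-1/2})$. Consequently, if $\int_{|t|>T}L^2\chi^2<\infty$ for some $T$, then $\sqrt n(\widehat\theta-\theta_0)$ has a nondegenerate limit law if and only if
\[
\int_{\{0<F<1\}}\frac{f(t)^2}{F(t)\{1-F(t)\}}\,dt<\infty .
\]
\end{theorem}

The integral diverges when $f$ has a jump or a pole at an endpoint. Condition 5 describes this case: at each endpoint $e$ in a set $\cE$, we have $f(e+\sigma_es)\sim\alpha c_es^{\alpha-1}$ as $s\downarrow0$. Here $\sigma_e=1$ at a lower endpoint and $\sigma_e=-1$ at an upper one. Let $\kappa(r,s)=r\log(r/s)-r+s$, with $\kappa(0,s)=s$, and let $P_X$ be the law of $X$. Define
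\begin{align*}
\Sigma_*&=\sum_{e\in\cE}c_eE\{g(X,e)D(X,e)^T\},\\
K_\alpha(h)&=\sum_{e\in\cE}c_e\iint q(x^T\beta_0+e)\,
\kappa\Big(s_+^\alpha,\ E\big[s+\sigma_eh^T\{D(x,e)-D(X,e)\}\big]_+^\alpha\Big)\,ds\,dP_X(x).
\end{align*}

\begin{theorem}\label{thm3}
Assume Conditions 1, 2, 3(b), 4 and 5, and let $W\sim N(0,\Sigma_2)$.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $\Sigma_*$ is positive definite and $\sqrt n\log n\,(\widehat\theta-\theta_0)\rightsquigarrow2\Sigma_*^{-1}W$.
\item[(ii)] If $1/2\le\alpha<1$, then
\[
n^{1/(2\alpha)}(\widehat\theta-\theta_0)\rightsquigarrow\mathop{\arg\max}_{h\in\RR^{p+1}}\{h^TW-K_\alpha(h)\}.
\]
The maximizer is almost surely unique and nonzero, and its law is not normal.
\item[(iii)] If $\alpha<1/2$, then $\widehat\theta-\theta_0=o_p(n^{-1})$.
\end{enumerate}
\end{theorem}

The estimator attains these rates without knowledge of $\alpha$, or even of the existence of an endpoint. All three theorems follow from one expansion of $n^{-2}\ell$, given in \eqref{master}. The main difficulty is its precision. A root-$n$ limit needs a remainder $o_p(n^{-1})$, whereas the case $\alpha=1/2$ needs $o_p(n^{-3/2})$.

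\section{Application to the Simulation Models of LYCQ}\label{sec-sim}

LYCQ simulate six models with exponential and Bernoulli covariates. Theorem~\ref{thm1} covers their two logarithmic models with normal errors. In the other four models, normal errors are not exactly compatible with $Y>0$. With their second error law, $0.5(\chi^2_1-1)$, all six models satisfy Theorem~\ref{thm3}(ii) with $\alpha=1/2$, so the rate is $n$.

The only condition needing comment is the bounded density of $X^T\beta_0$ when there are two dependent exponential covariates. Their sum is $\Lambda(A+B)+\Lambda(A-B)$, where $\Lambda$ is the standard normal cumulative hazard, and $A\sim N(0,0.8)$ and $B\sim N(0,0.2)$ are independent. Since $\Lambda'$ is increasing and exceeds the $N(0,1)$ density, the density of this sum given $B$ is at most $0.8^{-1/2}$.

The published simulations agree with these rates. Consider the mean squared error for $\lambda$ in Models 3--6 of their Tables 1 and 2, as $n$ goes from 100 to 200. With normal errors, that of $\widehat\lambda$ falls by a factor of about 2.2. With chi-squared errors it falls by factors of 4.7, 4.0, 4.8 and 3.8, against 2.5, 2.9, 2.4 and 2.9 for the estimator of Foster et al.\ (2001).

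\section{Discussion}\label{sec-disc}

The logarithms in the binomial likelihood give extreme residuals a large weight. This leaves the root-$n$ theory intact for regular errors and produces faster convergence at a sharp endpoint. For $\alpha<1/2$ we have only an upper bound on the estimation error. We do not claim that $\widehat\theta$ is semiparametrically efficient, or that its nonregular rates are optimal; the results of Smith (1994) suggest that a method designed for a known type of endpoint can do better. Confidence regions valid in all the regimes remain to be constructed.

\section*{Appendix A: Regularity Conditions}

\begin{itemize}
\item[]\underline{Condition 1}: $\Theta$ is compact with $\theta_0$ in its interior, $\beta_0\ne0$, and $\var(X)$ is nonsingular.
\item[]\underline{Condition 2}: $\|X\|$ and $|\log Y|$ have finite moments of all orders.
\item[]\underline{Condition 3}: $\epsilon$ has a density $f$, and either (a) $f$ is bounded, or (b) $X^T\beta_0$ has a bounded density and $F$ is H\"older continuous of some order $\nu\in(0,1]$. In case (a) we set $\nu=1$.
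\item[]\underline{Condition 4}: $\var\{D(X,t)\}$ is nonsingular for every $t$ in the support of $F$.
\item[]\underline{Condition 5}: $\cE$ consists of one or both of the two extreme points of the support of $F$, and its elements are finite. For some $\alpha\in(0,1]$ and $c_e>0$, $f(e+\sigma_es)\sim\alpha c_es^{\alpha-1}$ as $s\downarrow0$, for each $e\in\cE$. The function $L\chi$ is square integrable outside every neighbourhood of $\cE$.
\end{itemize}
The requirements on $\beta_0$ and $\var(X)$ are necessary for identifiability. Case 3(a) allows all covariates to be discrete. Because $\Psi$ is strictly convex, Condition 4 follows from Condition 1 if the support of $X$ contains a segment along which $x^T\beta_0$ varies.

\section*{Appendix B: Proofs of Theorems 1--3}

After some preliminaries, we prove consistency, then the rates, and then the limit laws. Each step gives the main argument first and the supporting lemmas afterwards.

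\subsection*{Notation and preliminaries}

Conditions 1--3 are assumed throughout. They imply that $q$ is bounded, and under 3(b) that it is continuous. We write $\lesssim$ for inequality up to a constant and $\|\cdot\|_r$ for the $L_r$ norm of a random variable. For indexed families, $A_n\prec a_n$ means that $\sup|A_n|/a_n=O_p(n^\zeta)$ for every $\zeta>0$, the supremum being over all indices. Set
\[
\Theta_\delta=\{\theta:\|\theta-\theta_0\|\le\delta\},\qquad\cZ(M)=\{z:\|x\|\le M,\ |\log y|\le M\}.
\]
Let $F_\theta$ be the distribution function of $v_\theta(Z)$, and $t_\theta$ its quantile function. Put $H_\theta(z)=F_\theta\{v_\theta(z)\}$. Since $F_\theta$ is continuous, $H_\theta(Z)$ is uniform and $H_\theta(z)$ is continuous in $(\theta,z)$. The population version of \eqref{rep} is
\[
\cI(\theta)=-E\big[I_{1,2}\log H_\theta(X_1,Y_2)+(1-I_{1,2})\log\{1-H_\theta(X_1,Y_2)\}\big].
\]
With $\kappa_\theta=\kappa(H_0,H_\theta)+\kappa(1-H_0,1-H_\theta)$, we have
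\begin{equation}\label{K}
K(\theta):=\cI(\theta)-\cI(\theta_0)=E\kappa_\theta(X_1,Y_2)=\iint\kappa_\theta[x,t]\,q(x^T\beta_0+t)\,dt\,dP_X(x).
\end{equation}
Let $\cQ(h)=\int E[q(X^T\beta_0+t)\{h^TD(X,t)\}^2]\chi(t)^2dt\in[0,\infty]$. This equals $h^T\Sigma_1h$ when $\Sigma_1$ is finite.

Call a class of functions bounded by one \emph{polynomial} if, for every probability measure and $0<\varepsilon<1$, it is covered by $(n/\varepsilon)^C$ balls of $L_2$ radius $\varepsilon$. Sets defined from the parameters and the variables $(x,\log y)$ by a fixed number of arithmetic operations, exponentials and comparisons form a VC class (Anthony and Bartlett, 1999, Theorem 8.14). Their indicators are therefore polynomial. Up to rescaling, the property is preserved by sums, products, maps with Lipschitz constant $n^{O(1)}$, and integration over one argument (Sherman, 1994). All classes below arise in this way. They have Borel Euclidean parametrizations, so their suprema are measurable.

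For a kernel $\phi$ of $d$ arguments, $\Pi\phi$ denotes the result of centring $\phi$ under $P$ in each argument. As in LYCQ, we handle such kernels by decoupling.

\begin{lemma}\label{L-max}
Let $\phi$ range over a polynomial class.
\begin{enumerate}
\item[(i)] If $d=1$, then $(\PP_n-P)\phi\prec(P\phi^2/n)^{1/2}+\|\phi\|_\infty/n+n^{-3}$. For indicators with $P\phi\le s$, also $E\sup_\phi\PP_n\phi\lesssim s+(\log n)/n$.
\item[(ii)] If $d\in\{2,3\}$ and $r\ge1$, and $(Z_i^{(1)}),\dots,(Z_i^{(d)})$ are independent copies of the sample, then
\[
\Big\|\sup_\phi\Big|\sum\Pi\phi(Z_{i_1},\dots,Z_{i_d})\Big|\Big\|_r\lesssim(\log n)^{d/2}
\Big\|\Big\{1+\sup_\phi\sum\phi^2(Z^{(1)}_{i_1},\dots,Z^{(d)}_{i_d})\Big\}^{1/2}\Big\|_r ,
\]
where the sums are over distinct indices.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n^{-3}\le\sigma\le b\le1$. On the subclass where $P\phi^2\le\sigma^2$ and $|\phi|\le b$, Corollary 5.1 of Chernozhukov et al.\ (2014) gives
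$E\sup|(\PP_n-P)\phi|\lesssim\sigma(\log n/n)^{1/2}+b(\log n)/n$. Applying this for dyadic $\sigma$ and $b$ proves (i).

For (ii), decouple (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1) and symmetrize in each argument. This bounds the left side by a constant times the same norm of $\sup_\phi|S_\phi|$, where $S_\phi$ is the decoupled Rademacher chaos with coefficients $\phi(Z^{(1)}_{i_1},\dots,Z^{(d)}_{i_d})$. Given the data, we may reduce the class to $n^{O(1)}$ members at an additive cost of one. Now use $\|S_\phi\|_s\le s^{d/2}\|S_\phi\|_2$ (their Theorem 3.2.2), conditionally on the data, with $s$ of order $\log n$.
\end{proof}

\begin{lemma}\label{L-shift}
Let $M\ge1$, $\delta M\le1$ and $|\log y|,|\log y'|\le M$. Put $b=1+\|x\|+\|x'\|$. If $v_\theta(z)=v_\theta(z')$ for some $\theta\in\Theta_\delta$, then
\[
\sup_{\theta\in\Theta_\delta}\|\dot v_\theta(z)-\dot v_\theta(z')\|\lesssim b^2L(y^{(\lambda_0)}),\qquad|v_0(z)-v_0(z')|\lesssim\delta b^2L(y^{(\lambda_0)}).
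\]
Moreover, $L(y^{(\lambda_0)})\lesssim\min[1+|\log y|,\ bL\{v_0(z)\}]$.
\end{lemma}
\begin{proof}
Between $y$ and $y'$, the measure $s^{\lambda-1}ds$ is within a factor 3 of $s^{\lambda_0-1}ds$ when $|\lambda-\lambda_0|\le\delta$. The hypothesis thus gives $|y^{(\lambda_0)}-y'^{(\lambda_0)}|\lesssim b$. The first coordinate of $\dot v_\theta(z)-\dot v_\theta(z')$ is $\int_{y'}^ys^{\lambda-1}\log s\,ds$. In the variable $w=s^{(\lambda_0)}$, $\log s$ equals $w$ or $\lambda_0^{-1}\log(1+\lambda_0w)$. Its absolute value has integral $O\{b^2L(y^{(\lambda_0)})\}$ over an interval of length $O(b)$ containing $y^{(\lambda_0)}$. This proves the first bound, and the mean value theorem gives the second. The last follows from the definition of $L$ and from $L(t+s)\le L(t)(1+|s|)$.
\end{proof}

\subsection*{Step 1: Consistency}

Lemma~\ref{L-unif} gives $K(\widehat\theta)=O_p(n^{-1/4})$. By Lemma~\ref{L-id}(iii), therefore,
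\begin{equation}\label{cons}
\widehat\theta-\theta_0=O_p(n^{-1/8}).
\end{equation}

\begin{lemma}\label{L-unif}
$\sup_\Theta|n^{-2}\ell(\theta)+\cI(\theta)|=O_p(n^{-1/4})$.
\end{lemma}
\begin{proof}
We treat the part of \eqref{rep} with sign $-$; the other is symmetric. Its population version is $\int_0^1P^2m^-_{\theta,t_\theta(u)}du/u$. Since $m^-_{\theta,t}(z_1,z_2)\le I\{v_\theta(z_1)<t\}$, the levels $u\le\eta=n^{-1/4}$ contribute at most $\eta$ to either version. In the sample version the other levels give $-n^{-2}\sum I_{i,j}\log[\widehat G_\theta\{v_\theta(X_i,Y_j)\}\vee\eta]$. By the VC property, replacing $\widehat G_\theta$ by $F_\theta$ costs $O_p(n^{-1/2}/\eta)$. The result is $\int_\eta^1\PP_n^2m^-_{\theta,t_\theta(u)}du/u$. Finally, $\sup_{\theta,t}|(\PP_n^2-P^2)m^-_{\theta,t}|=O_p(n^{-1/2})$, because the sections of the kernels form VC classes.
\end{proof}

In Lemmas \ref{L-H}--\ref{L-curv}, limits are taken along $\theta=\theta_0+\delta h_\delta$ with $\delta\downarrow0$ and $h_\delta\to h$. By rescaling we may assume $\|h_\delta\|\le1$. We use $M=\delta^{-1/7}$, so that $P\{Z\notin\cZ(M)\}=O(\delta^{10})$ by Condition~2.

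\begin{lemma}\label{L-H}
Uniformly over $z=[x,t]\in\cZ(M)$,
\[
H_\theta(z)=EF\{t+\tau_\theta(z,X)\}+O(\delta^{10}),\qquad|\tau_\theta(z,x')|\le\min\{C\delta b^3L(t),\delta^{1/2}\}.
\]
If $x,x'$ are fixed, $t\to t_*$, and $[x,t_*]$ and $[x',t_*]$ exist, then $\tau_\theta(z,x')/\delta\to h^T(\dot v_0[x,t_*]-\dot v_0[x',t_*])$.
\end{lemma}
\begin{proof}
By monotonicity, $\{v_\theta(Z)\le v_\theta(z)\}=\{\epsilon\le t+\tau^*(X)\}$ almost surely, for some $\tau^*(X)\in[-\infty,\infty]$. Let $\tau_\theta$ be $\tau^*$ truncated at the stated bound. If truncation alters the event, then $v_\theta(Z)-v_\theta(z)$ vanishes somewhere on $\Theta_\delta$ while $|\epsilon-t|$ is at least that bound. Lemma~\ref{L-shift} excludes this for $Z\in\cZ(M)$, large $C$ and small $\delta$. For fixed $x'$, the implicit function theorem gives the stated limit for $\tau^*/\delta$. The point $[x',t+\tau^*]$ is eventually in $\cZ(M)$, and then $\tau_\theta=\tau^*$ by Lemma~\ref{L-shift}.
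\end{proof}

\begin{lemma}\label{L-id}
(i) For $h\ne0$, $\cQ(h)>0$ and $P\{h^T\xi(Z)\ne0\}>0$. (ii) $\liminf\delta^{-2}K(\theta)\ge\cQ(h)/2$. (iii) $K(\theta)\gtrsim\|\theta-\theta_0\|^2$ on $\Theta$.
\end{lemma}
\begin{proof}
(i) Suppose that $h^TD(X,t)=0$ almost surely for two values $t_1\ne t_2$. The difference $\Psi(s+t_1)-\Psi(s+t_2)$ is strictly monotone in $s$, and $X^T\beta_0$ is nondegenerate. Hence the first coordinate of $h$ vanishes, and then $h=0$ by Condition~1. Also, $q(X^T\beta_0+t)>0$ almost surely for $F$-almost every $t$. Thus $\cQ(h)>0$ for $h\ne0$.

The integral defining $\xi$ converges absolutely, as shown in Lemma~\ref{L-one}. Suppose $h^T\xi=0$ almost surely. Taking differences between two values of $\epsilon$ shows that $h^Tg(X,t)$ is almost surely constant for $F$-almost every $t$. Since $q>0$ and $ED(X,t)=0$, the constant is zero. Hence $h=0$.

(ii) Suppose $0<F(t)<1$ and $F'(t)=f(t)$. Then $|F(t+s)-F(t)|\le C_t|s|$ for all $s$. Lemma~\ref{L-H} and dominated convergence give $(H_\theta-H_0)[x,t]/\delta\to f(t)h^TD(x,t)$. For $t$ outside the closure of $\{0<F<1\}$, the same lemma gives $\kappa_\theta[x,t]=O(\delta^{10})$. Hence, almost everywhere,
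\begin{equation}\label{ptw}
\delta^{-2}\kappa_\theta[x,t]\to\tfrac12\chi(t)^2\{h^TD(x,t)\}^2,
\end{equation}
the limit being zero where $\chi=0$. Apply Fatou's lemma in \eqref{K}.

(iii) Near $\theta_0$ this follows from (i), (ii) and compactness of the unit sphere. By Pinsker's inequality, $K(\theta)\ge2E\{(H_\theta-H_0)^2(X_1,Y_2)\}$. The right side is continuous, so it suffices to show that it vanishes only at $\theta_0$.

If it vanishes, then $H_\theta=H_0$ on the product of the supports of $X$ and $Y$. Thus $v_\theta(Z)=t_\theta\{F(\epsilon)\}$ almost surely. It follows that $v_\theta[x,t]-v_\theta[x',t]=0$ for almost all $x,x'$ and $F$-almost all $t$. The $t$-derivative of this difference is $y^{\lambda-\lambda_0}-y'^{\lambda-\lambda_0}$. It has a constant strict sign if $\lambda\ne\lambda_0$ and $x^T\beta_0\ne x'^T\beta_0$. Therefore $\lambda=\lambda_0$. Then $X^T(\beta-\beta_0)$ is constant, so $\beta=\beta_0$.
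\end{proof}

\subsection*{Step 2: Rates of convergence}

Insert the decomposition
\[
\PP_n\times\PP_n=\PP_n\times P+P\times(\PP_n-P)+(\PP_n-P)\times(\PP_n-P)
\]
in \eqref{rep}, and call the resulting terms $\cI_1(\theta),\cI_2(\theta),\cI_3(\theta)$. Let $\underline\delta_n=n^{-1}$ under Condition 3(b), and $\underline\delta_n=n^{-3/4}$ otherwise. Lemmas \ref{L-one} and \ref{L-rest} provide events $\Omega_n$ with $P(\Omega_n)\to1$ and numbers $\varepsilon_n\to0$ such that, for $\underline\delta_n\le\delta\le n^{-1/10}$,
\begin{equation}\label{master}
E\Big[I(\Omega_n)\sup_{\theta\in\Theta_\delta}\Big|\frac{\ell(\theta)-\ell(\theta_0)}{n^2}-(\theta-\theta_0)^T\PP_n\xi+K(\theta)\Big|\Big]\le\frac{\varepsilon_n\delta}{\sqrt n}.
\end{equation}

Set $\delta_n=n^{-1/2}$ for Theorems \ref{thm1} and \ref{thm2}. For the three parts of Theorem~\ref{thm3}, set $\delta_n=(\sqrt n\log n)^{-1}$, $n^{-1/(2\alpha)}$ and $n^{-1}$, respectively. In every case Lemmas \ref{L-id} and \ref{L-curv} give
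\[
K(\theta)\gtrsim\frac{\delta_n}{\sqrt n}\Big(\frac{\|\theta-\theta_0\|}{\delta_n}\Big)^{3/2}\qquad\text{for }\delta_n\le\|\theta-\theta_0\|\le n^{-1/10}.
\]
We now use the usual peeling argument. Consider the shell $2^{j-1}\delta_n<\|\theta-\theta_0\|\le2^j\delta_n\le n^{-1/10}$, where $j\ge1$. By \eqref{master}, the bound $E\|\PP_n\xi\|\lesssim n^{-1/2}$ and Markov's inequality, the probability that $\Omega_n$ occurs and $\ell(\theta)\ge\ell(\theta_0)$ somewhere on the shell is $O(2^{-j/2})$. Summing over large $j$ and using \eqref{cons}, we obtain
\begin{equation}\label{rate}
\widehat\theta-\theta_0=O_p(\delta_n).
\end{equation}

\begin{lemma}\label{L-curv}
(i) Under \eqref{J}, $\Sigma_1$ is finite and $\delta^{-2}K(\theta)\to h^T\Sigma_1h/2$.

(ii) Under the hypotheses of the first assertion of Theorem~\ref{thm2}, $\delta^{-2}K(\theta)\to\infty$ for $h\ne0$.

(iii) Under the hypotheses of Theorem~\ref{thm3},
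\[
\frac{K(\theta)}{\delta^2\log(1/\delta)}\to\frac12h^T\Sigma_*h\quad(\alpha=1),\qquad\frac{K(\theta)}{\delta^{1+\alpha}}\to K_\alpha(h)\quad(\alpha<1).
\]
These limits are finite, and positive for $h\ne0$.
\end{lemma}
\begin{proof}
We first find a dominating function. Let $\mathsf d(r,s)^2=(\sqrt r-\sqrt s)^2+(\sqrt{1-r}-\sqrt{1-s})^2$ and $\mathsf d_\theta=\mathsf d(H_0,H_\theta)$. The elementary inequality
\begin{equation}\label{klh}
\kappa(r,s)\lesssim(\sqrt r-\sqrt s)^2\{1+\log^+(r/s)\}
\end{equation}
gives $\kappa_\theta\lesssim\mathsf d_\theta\{1+\sqrt{H_0}\,|\log H_\theta|+\sqrt{1-H_0}\,|\log(1-H_\theta)|\}$. At $(X_1,Y_2)$ the factor in braces is bounded in $L_2$. Indeed,
\[
E\{(H_0\log^2H_\theta)(X_1,Y_2)\}=E\{I_{1,2}\log^2H_\theta(X_1,Y_2)\}\le E\log^2H_\theta(Z_1)=2,
\]
and the other term is symmetric. By the Cauchy--Schwarz inequality, the points outside
$\mathcal G=\{z\in\cZ(M):\mathsf d_\theta(z)>\delta^3\}$ contribute $O(\delta^3)$ to $K(\theta)$.

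Next we bound the ratios in \eqref{klh}. Set $v_\theta[x,t]=-\infty$ or $+\infty$ when $x^T\beta_0+t$ lies below or above the range of $y^{(\lambda_0)}$. Define
\[
\pi^-(x,t)=P(v_\theta[X,t]\le v_\theta[x,t]),\qquad\pi^+(x,t)=P(v_\theta[X,t]\ge v_\theta[x,t]).
\]
Monotonicity in $t$ and the independence of $X$ and $\epsilon$ give $H_\theta\ge\pi^-H_0$ and $1-H_\theta\ge\pi^+(1-H_0)$ at $[x,t]$. Each $\pi^\pm(X,t)$ is stochastically at least as large as a uniform variable. Hence $R_\theta=1-\log\pi^--\log\pi^+$ satisfies $\sup_{\theta,t}\|R_\theta(X,t)\|_r<\infty$ for every $r$.

Now $\mathsf d^2$ is convex, $\mathsf d(r,s)^2\le2|r-s|$, and $\mathsf d\{F(t),F(t')\}\le\frac12|\int_t^{t'}\chi|$. The error in Lemma~\ref{L-H} changes $\mathsf d_\theta$ by $O(\delta^5)$, which can be absorbed on $\mathcal G$. Thus
\begin{equation}\label{dom}
\kappa_\theta(z)\lesssim R_\theta(x,t)\,E\Big\{\int_t^{t+\tau_\theta(z,X)}\chi(s)\,ds\Big\}^2,\qquad z=[x,t]\in\mathcal G .
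\end{equation}
In each case below, after a change of variable in $t$, \eqref{dom} bounds the normalized integrand on $\mathcal G$ by $R_\theta(x,t)(1+\|x\|)^6$ times a fixed integrable function of the new variable. This permits passage to the limit in \eqref{K}. Fatou's lemma gives the lower bound, and the uniform integrability supplied by the moments of $R_\theta$ gives the upper bound and finiteness.

(i) Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L_2(\RR)$. Since $L(s)\ge L(t)/2$ for $|s-t|\le1$, the inner integral in \eqref{dom} is $O\{\delta b^3\mathcal M(L\chi)(t)\}$. The claim follows from \eqref{ptw}.

(ii) We first show that under 3(b),
\begin{equation}\label{qpos}
q(X^T\beta_0+t)>0\text{ almost surely, for every $t$ in the support of $F$.}
\end{equation}
Let $f_1$ be the density of $X^T\beta_0$, and $N=\{s:f_1(s)>0,\ q(s+t)=0\}$. Then $E\int_Nf_1(s+t-\epsilon)ds=0$. The inner integral is continuous in $\epsilon$, so it vanishes at $\epsilon=t$. Hence $N$ is null.

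By compactness, there is a point $t_*$ of the support such that $\chi^2$ is not integrable on any neighbourhood of $t_*$. The expectation in the definition of $\cQ(h)$ is continuous in $t$ on the support. It is positive at $t_*$ by \eqref{qpos} and Condition~4. Thus $\cQ(h)=\infty$, and Lemma~\ref{L-id}(ii) applies.

(iii) By the argument for (i), values of $t$ outside a small fixed neighbourhood of $\cE$ contribute $O(\delta^2)$. Consider a lower endpoint $e$; an upper endpoint is symmetric. By 3(b), $[X,e]$ exists almost surely. Near $e$ we have $\chi(t)\lesssim|t-e|^{\alpha/2-1}$. The right side of \eqref{dom} is therefore at most a constant times
\begin{equation}\label{dom2}
R_\theta(x,t)(1+\|x\|)^6\,\delta^2(|t-e|+\delta)^{\alpha-2}.
\end{equation}

For $\alpha<1$, substitute $t=e+\delta s$. Then \eqref{dom2} yields the integrable function $(1+|s|)^{\alpha-2}$. By Lemma~\ref{L-H},
\[
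\delta^{-\alpha}H_0\to c_es_+^\alpha,\qquad\delta^{-\alpha}H_\theta\to c_eE[s+h^T\{D(x,e)-D(X,e)\}]_+^\alpha .
\]
For almost every $x$ the second limit is positive when $s>0$. Also $\kappa(1-H_0,1-H_\theta)=O(\delta^{2\alpha})$. As $\kappa$ is homogeneous of degree one, the limit $K_\alpha(h)$ follows. If $K_\alpha(h)=0$, the range $s<0$ and \eqref{qpos} show that $h^TD(X,e)$ is constant. Then $h=0$ by Condition~4.

For $\alpha=1$, the range $|t-e|\le\delta$ contributes $O(\delta^2)$. Elsewhere substitute $t=e\pm\delta^r$ with $0<r<1$, so that $|dt|=\delta^r\log(1/\delta)dr$. Then \eqref{dom2} yields a constant function of $r$. At $t=e-\delta^r$, we have $H_0=0$ and $H_\theta=O(\delta^{10})$ by Lemma~\ref{L-H} and Condition~2. At $t=e+\delta^r$, we have $H_0\sim c_e\delta^r$ and $(H_\theta-H_0)/\delta\to c_eh^TD(x,e)$. Hence $\delta^{r-2}\kappa_\theta\to c_e\{h^TD(x,e)\}^2/2$. Integration gives $h^T\Sigma_*h/2$, which is positive for $h\ne0$ by \eqref{qpos} and Condition~4.
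\end{proof}

For the next two lemmas, use Condition~2 to choose $M=M_n\to\infty$ with $M_n=n^{o(1)}$ and $P\{Z\notin\cZ(M)\}\le n^{-10}$.

\begin{lemma}\label{L-one}
The variable $\xi(Z)$ has mean zero and all moments. Uniformly over $n^{-1}\le\delta\le n^{-1/10}$,
\[
E\sup_{\Theta_\delta}|\cI_1(\theta)-\cI_1(\theta_0)-K(\theta)+(\theta-\theta_0)^T\PP_n\xi|=o(\delta/\sqrt n).
\]
\end{lemma}
\begin{proof}
We linearize the gradient at each fixed $\theta$ and obtain uniformity from a Sobolev inequality, in the spirit of the moment method of Ibragimov and Has'minskii (1981).

\emph{The gradient.} In $\cI_1$ and $\cI$, replace the law of $Y_2$ by its restriction $\bar Q$ to $|\log y|\le M$. This changes both by $O(n^{-9})$, and we keep their names. Put $\Gamma_\theta(x,z')=\bar Q\{y:v_\theta(x,y)<v_\theta(z')\}$. Let $y_*$ solve $v_\theta(x,y_*)=v_\theta(z')$, and let $w_\theta=y_*^{(\lambda_0)}$. The function $\Gamma_\theta$ is locally Lipschitz in $\theta$. Its gradient is almost everywhere
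\[
\dot\Gamma_\theta(x,z')=q(w_\theta)\dot w_\theta,\qquad\dot w_\theta=y_*^{\lambda_0-\lambda}\{\dot v_\theta(z')-\dot v_\theta(x,y_*)\},
\]
read as zero unless $y_*$ exists and $|\log y_*|<M$. On $\Theta_\delta$,
\begin{equation}\label{env}
\|\dot\Gamma_\theta(x,z')\|\lesssim b^2(1+|\log y'|).
\end{equation}
For $|\log y'|\le M$ this is Lemma~\ref{L-shift}. Otherwise it follows from $|\int_{y_*}^{y'}s^{\lambda-1}\log s\,ds|\le|\log y'|\,|(x'-x)^T\beta|$.

Order statistics of Lipschitz functions are Lipschitz, so $\cI_1$ is Lipschitz on $\Theta_\delta$. Let $U_i=H_\theta(Z_i)$ and $N_k=\#\{i:U_i<U_k\}$. For almost every $\theta$ the residuals are distinct and their ranks are locally constant. Hence $\nabla\cI_1=T^--T^+$, where
\[
T^-=\frac1n\sum_{k:N_k>0}\log(1+1/N_k)\sum_{i:U_i<U_k}\dot\Gamma_\theta(X_i,Z_k).
\]
Here and below, an object with superscript $+$ is obtained by replacing each $U_i$ by $1-U_i$.

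\emph{Linearization.} Fix $\theta$, let $J=I(U_1<U_2)/U_2$, and define
\begin{gather*}
\psi^-_\theta(Z_2)=E\{J\dot\Gamma_\theta(X_1,Z_2)\mid Z_2\},\qquad
\Upsilon(Z_1,Z_2)=J\{\dot\Gamma_\theta(X_1,Z_2)-\psi_\theta^-(Z_2)\},\\
\varphi_\theta^-(Z_1)=E(\Upsilon\mid Z_1).
\end{gather*}
We have $E(J\mid Z_2)=1$, $E(J\mid Z_1)=|\log U_1|$, and $E(J^{3/2}|\log U_1|^s)<\infty$ for all $s\ge0$. Jensen's and H\"older's inequalities therefore give absolute convergence and
\begin{equation}\label{hardy}
\|\psi_\theta^-\|_r+\|\varphi_\theta^-\|_r\lesssim\|\dot\Gamma_\theta(X_1,Z_2)\|_{9r},
\end{equation}
and the same holds for any kernel in place of $\dot\Gamma_\theta$. We claim that, for each $r$ and uniformly in $\theta$,
\begin{equation}\label{lin}
\|T^--\PP_n(\psi_\theta^-+\varphi_\theta^-)\|_r\lesssim n^{-3/5}.
\end{equation}

Both terms on the left are linear in the kernel. By \eqref{env} and \eqref{hardy} we may thus truncate $\dot\Gamma_\theta$ at $n^\zeta$, with $\zeta=1/100$. Let $\eta=n^{-2/3}$. By Bernstein's inequality, the bounds in the following list hold outside an event whose probability is smaller than every power of $1/n$. That event is negligible in $L_r$, since all the variables have polynomially bounded moments.
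\begin{enumerate}
\item Subtract $\psi^-_\theta(Z_k)$ from each summand of the inner sum. Since $|N\log(1+1/N)-1|\le1/(N+1)$, the amount removed from $T^-$ is $\PP_n\psi_\theta^-+O(n^{\zeta-1}\log n)$.
\item At most $2n\eta$ indices have $U_k\le\eta$. Dropping them costs $O(n^\zeta\eta)$.
\item For $U_k>\eta$, the centred inner sum is $O(n^\zeta\sqrt{nU_k}\log n)$, and $N_k=(n-1)U_k+O(\sqrt{nU_k}\log n)$. Also $\sum_kI(U_k>\eta)/U_k\lesssim n\log n$. Replacing $\log(1+1/N_k)$ by $1/\{(n-1)U_k\}$ thus costs $O(n^{\zeta-1}\log^3n)$.
\item What remains is the U-statistic with kernel $\Upsilon I(U_2>\eta)$, whose mean given $Z_2$ is zero. Its mean given $Z_1$ differs from $\varphi_\theta^-$ by at most $2n^\zeta\log^+(\eta/U_1)$. The sample average of this bound is $O(n^\zeta\eta\log^2n)$.
\item The decoupled sum of squares of this kernel is $O(n^{2+2\zeta}\log n)$, by the counts in item 3. By Lemma~\ref{L-max}(ii), the degenerate part of the U-statistic has $L_r$ norm $O(n^{\zeta-1}\log^2n)$.
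\end{enumerate}
This proves \eqref{lin}.

The proofs of \eqref{lin} and Lemma~\ref{L-unif} also apply to $\cI_1$ when $M$ and $\delta\le1/M$ are held fixed and the sample size grows. Then $\cI_1\to\cI$ uniformly and $\nabla\cI_1\to P(\psi_\theta^--\psi_\theta^+)$ in $L_1(\Theta_\delta)$, both in probability. So $\cI$ is Lipschitz on $\Theta_\delta$ with this gradient.

\emph{Uniformity.} Let $\vartheta$ be uniform on $\Theta_\delta$ and independent of the data. Morrey's inequality states that, for a Lipschitz function $\phi$ and $r>p+1$,
\[
\sup_{\Theta_\delta}|\phi(\theta)-\phi(\theta_0)|\lesssim\delta\{E_\vartheta\|\nabla\phi(\vartheta)\|^r\}^{1/r}.
\]
Apply it to $\phi(\theta)=\cI_1(\theta)-\cI(\theta)+\theta^T\PP_n\xi$. By \eqref{lin} and the Marcinkiewicz--Zygmund inequality, it remains to prove that $P\xi=0$ and that, for every sequence $\delta\le n^{-1/10}$,
\begin{equation}\label{cont}
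\|(\psi_\vartheta^--\psi_\vartheta^++\varphi_\vartheta^--\varphi_\vartheta^++\xi)(Z)\|_r\to0 .
\end{equation}

Almost surely, $w_0=X_1^T\beta_0+\epsilon_2$ is a Lebesgue point of $q$. Fix such data. If $\dot w_0\ne0$, then $(w_\vartheta-w_0)/\delta$ is bounded and has a bounded density, so $q(w_\vartheta)\to q(w_0)$ in probability. If $\dot w_0=0$, then $\dot\Gamma_\vartheta\to0$. In both cases,
\[
\dot\Gamma_\vartheta(X_1,Z_2)\to q(X_1^T\beta_0+\epsilon_2)\{D(X_2,\epsilon_2)-D(X_1,\epsilon_2)\}
\]
in probability. Also $U_i\to F(\epsilon_i)$. The variables $J\dot\Gamma_\vartheta$ and $\Upsilon$ are bounded in $L_{5/4}$, so $\psi_\vartheta^\pm$ and then $\varphi_\vartheta^\pm$ converge in $L_1$. By \eqref{hardy} they converge in every $L_r$.

Since $X$ and $\epsilon$ are independent, $\psi_\vartheta^-$ and $\psi_\vartheta^+$ have the same limit. The limits of $\varphi_\vartheta^-$ and $\varphi_\vartheta^+$ at $z$ are
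\[
-\int_{t>v_0(z)}\frac{g(x,t)-Eg(X,t)}{F(t)}\,dF(t),\qquad-\int_{t<v_0(z)}\frac{g(x,t)-Eg(X,t)}{1-F(t)}\,dF(t).
\]
Their difference is $-\xi(z)$, which proves \eqref{cont}. As $P\varphi_\theta^\pm=0$, the assertions about $\xi$ follow as well.
\end{proof}

\begin{lemma}\label{L-rest}
There is $c>0$ such that $\cI_j(\theta)-\cI_j(\theta_0)\prec n^{-c}\delta/\sqrt n$ for $j=2,3$, uniformly over $\theta\in\Theta_\delta$ and $\underline\delta_n\le\delta\le n^{-1/10}$.
\end{lemma}
\begin{proof}
It suffices to consider dyadic $\delta$, and to work on the event that all observations lie in $\cZ(M)$. By an increment we mean the value at $\theta$ minus the value at $\theta_0$. Lemma~\ref{L-max}(i) shows that at most $O_p(n^\zeta)$ residuals coincide, for every $\zeta>0$ and uniformly in $\theta$. It also gives
\begin{equation}\label{quant}
F\{\widehat t_0(u)\}-u\prec n^{-1/2},\qquad F_\theta\{\widehat t_\theta(u)\}\prec u+n^{-1},\qquad1-F_\theta\{\widehat t_\theta(u)\}\prec1-u+n^{-1}.
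\end{equation}

Let $\rho=CM^3\delta$, so that $\rho\prec\delta$. Call $(\theta,t,t_0)$ \emph{matched} if $v_\theta(z)-t$ and $v_0(z)-t_0$ have the same strict sign for all $z\in\cZ(M)$ with $|v_0(z)-t_0|>\rho$. By Lemma~\ref{L-shift}, $(\theta,v_\theta(z'),v_0(z'))$ is matched for every $z'\in\cZ(M)$. Counting the residuals on either side of $z$ shows that $(\theta,\widehat t_\theta(u),\widehat t_0(u))$ is matched too. For a matched triple,
\[
\Delta(z)=[I\{v_\theta(z)<t\}-I\{v_0(z)<t_0\}]\,I\{z\in\cZ(M)\}
\]
vanishes outside the strip $|v_0(z)-t_0|\le\rho$. At a total cost $O(n^{-9})$, we may take the increments of $m^-$ and $m^+$ to be $I(y_1\le y_2)\Delta(x_1,y_2)$ and $-I(y_1>y_2)\Delta(x_1,y_2)$. For fixed $x$, the strip has $Y$-probability $O(\rho)$. Under 3(b) it also has $X$-probability $O(\rho)$ for fixed $y$. Finally, for $z\in\cZ(M)$,
\begin{equation}\label{Hinc}
|H_\theta(z)-H_0(z)|\le F\{v_0(z)+\rho\}-F\{v_0(z)-\rho\}+n^{-10}\lesssim\rho^\nu .
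\end{equation}

\emph{The term $\cI_2$.} For $1/n<u\le1-1/n$ the two signs combine. The integrand of the increment is $(\PP_n-P)\phi_u/\{u(1-u)\}$, where
\[
\phi_u(y)=\int\{H_0(x,y)-u\}\Delta(x,y)\,dP_X(x).
\]
On the strip, $H_0-u\prec n^{-1/2}+\delta^\nu$. Lemma~\ref{L-max}(i) therefore bounds $(\PP_n-P)\phi_u$ by $(n^{-1/2}+\delta)\sqrt{\delta/n}$ under 3(a), and by $(n^{-1/2}+\delta^\nu)\delta/\sqrt n$ under 3(b). Integration over $u$ adds a factor $O(\log n)$. The remaining levels have $\mu^\pm$-mass $O(1/n)$ and contribute $\prec n^{-1}\sqrt{\delta/n}$. These bounds suffice in the stated ranges of $\delta$.

\emph{The term $\cI_3$: a first bound.} We treat the sign $-$ and omit it. For the sign $+$, exchange $u$ and $1-u$. Put
\[
\UU(\theta,t)=n^{-2}\sum_{i\ne j}\Pi m_{\theta,t}(Z_i,Z_j).
\]
The omitted terms $i=j$ have increment $\prec n^{-2}+\delta/n$. Indeed, $\sum_im_{\theta,\widehat t_\theta(u)}(Z_i,Z_i)$ equals $\lceil nu\rceil-1$ up to ties, and the sample averages of the centring terms have increments $\prec\delta$ by the strip bound.

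Lemma~\ref{L-max}(ii) gives $\UU\prec n^{-1}$. For matched triples with $F_\theta(t)\vee F(t_0)\le s$, where $s\ge1/n$, it gives
\begin{equation}\label{Uinc}
\UU(\theta,t)-\UU(\theta_0,t_0)\prec n^{-1}\sqrt{s\delta}.
\end{equation}
To see this, note that the kernel increment vanishes unless $v_\theta(z_1)<t$ or $v_0(z_1)<t_0$. It also vanishes unless $y_2^{(\lambda_0)}$ lies in an interval of length $2\rho$ determined by $x_1$ and $t_0$. The decoupled sum of squares is thus bounded by a product of two independent maximal counts. By Lemma~\ref{L-max}(i), their means are $O(ns+\log n)$ and $O(n\rho+\log n)$. Taking dyadic $s$ proves \eqref{Uinc}.

By \eqref{quant} and \eqref{Uinc}, the increment of $\cI_3$ is $\prec n^{-1}\sqrt\delta$. This suffices for $\delta\ge n^{-3/4}$, which completes case 3(a).

\emph{The term $\cI_3$ under 3(b).} We improve the bound by using the averaging over $u$. Let $\eta=n^{-\nu/100}$ and $\omega(u)=1/(u+\eta)$, and set
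\[
a_n=\eta^{-3}n^{-3/2}\delta^{\nu/2}.
\]
Since $\delta\ge1/n$, we have $a_n\ge\eta^{-3}n^{-2}$. We also have $\int_0^1\sqrt u\{u^{-1}-\omega(u)\}du\lesssim\sqrt\eta$. Hence replacing $\mu^-$ by $\omega(u)du$ on $(0,1)$ changes the increment by $\prec n^{-1}\sqrt{\eta\delta}+a_n$. By the bound on ties, the new integral equals
\[
\frac1n\sum_k\omega\{\widehat G_\theta(V_{\theta,k})\}\,\UU(\theta,V_{\theta,k})
\]
up to an error $\prec a_n$.

Write $\widehat G_\theta(V_{\theta,k})=H_\theta(Z_k)+d_k(\theta)$. By Lemma~\ref{L-max}(i), $d_k\prec n^{-1/2}$ and its increment is $\prec n^{-1/2}\delta^{\nu/2}$. The increments of $H_\theta(Z_k)$ and $\UU(\theta,V_{\theta,k})$ are $\prec\delta^\nu$ and $\prec n^{-1}\sqrt\delta$. Now use $\omega(H+d)=\omega(H)+\omega'(H)d+O(\eta^{-3}d^2)$. It shows that dropping $d_k$ changes the increment by $\prec a_n$. We are left with
\begin{equation}\label{triple}
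n^{-3}\sum_k\omega\{H_\theta(Z_k)\}\sum_{i\ne j}\Pi m_{\theta,V_{\theta,k}}(Z_i,Z_j).
\end{equation}

Consider first the terms with $i=k$ or $j=k$. For fixed $k$, their inner sum divided by $n$ is, up to $O(1/n)$, the result of applying $\PP_n-P$ to sections and averaged sections of $m$. It is $\prec n^{-1/2}$. Its increment is $\prec\sqrt{\delta/n}$, because both kinds of section of the strip have probability $O(\rho)$. With \eqref{Hinc}, these terms contribute $\prec a_n$ to the increment of \eqref{triple}.

For distinct indices, let $\phi_\theta(z_1,z_2,z_3)=\omega\{H_\theta(z_3)\}m_{\theta,v_\theta(z_3)}(z_1,z_2)$. The summand in \eqref{triple} is $\Pi\phi_\theta+\Pi\bar\phi_\theta$, where
\[
\bar\phi_\theta(z_1,z_2)=E\phi_\theta(z_1,z_2,Z)=I(y_1\le y_2)\int_{H_\theta(x_1,y_2)}^1\omega(u)\,du .
\]
We apply Lemma~\ref{L-max}(ii) to the increments of both kernels. The decoupled samples lie in $\cZ(M)$ except with probability $O(n^{-9})$. For $\phi_\theta-\phi_0$, \eqref{Hinc} and the interval count used for \eqref{Uinc} bound the expected maximal sum of squares by $n^{o(1)}\eta^{-4}n^3\delta^\nu$. This part contributes $\prec a_n$. For $\bar\phi_\theta-\bar\phi_0$, the middle expression in \eqref{Hinc}, divided by $\eta$, is an envelope. At $(X_1,Y_2)$ that expression has mean $O(\rho)$, and hence second moment $O(\rho^{1+\nu})$. This part contributes $\prec\eta^{-1}n^{-1}\delta^{(1+\nu)/2}$.

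Adding the bounds and using $n^{-1}\le\delta\le n^{-1/10}$, we find that the increment of $\cI_3$ is
\[
\prec(\sqrt\eta+\eta^{-3}\delta^{\nu/2})\,\delta/\sqrt n\lesssim n^{-\nu/200}\,\delta/\sqrt n .\qedhere
\]
\end{proof}

\subsection*{Step 3: Limit distributions}

By Lemmas \ref{L-id}(i) and \ref{L-one}, $\Sigma_2$ is finite and positive definite, and $W_n=\sqrt n\,\PP_n\xi\rightsquigarrow W$. By \eqref{rate}, $\widehat h_n=(\widehat\theta-\theta_0)/\delta_n$ is tight. Put $\widetilde K_n(h)=\sqrt n\,K(\theta_0+\delta_nh)/\delta_n$. Then \eqref{master} gives, uniformly on compact sets,
\begin{equation}\label{local}
\frac{\ell(\theta_0+\delta_nh)-\ell(\theta_0)}{n^{3/2}\delta_n}=h^TW_n-\widetilde K_n(h)+o_p(1),
\end{equation}
and $\widehat h_n$ maximizes the left side. The limits in Lemma~\ref{L-curv} hold along every convergent sequence $h_\delta$. When finite, they are therefore continuous and are attained uniformly on compact sets.

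Under \eqref{J}, $\widetilde K_n(h)\to h^T\Sigma_1h/2$, and $\Sigma_1$ is positive definite by Lemma~\ref{L-id}(i). Comparing the values of \eqref{local} at $\widehat h_n$ and $\Sigma_1^{-1}W_n$ gives $\widehat h_n=\Sigma_1^{-1}W_n+o_p(1)$. This proves Theorem~\ref{thm1}. In Theorem~\ref{thm3}(i), $\log(1/\delta_n)\sim(\log n)/2$, so $\widetilde K_n(h)\to h^T\Sigma_*h/4$. The same comparison gives $\widehat h_n=2\Sigma_*^{-1}W_n+o_p(1)$.

In the first assertion of Theorem~\ref{thm2} and in Theorem~\ref{thm3}(iii), $\widetilde K_n\to\infty$ uniformly on compact sets not containing zero. Hence $\widehat h_n\to0$ in probability. The equivalence in Theorem~\ref{thm2} follows: under its tail condition, either \eqref{J} holds or $\int\chi^2$ diverges on a bounded interval.

In Theorem~\ref{thm3}(ii), $\widetilde K_n\to K_\alpha$. The function $K_\alpha$ is continuous, positive away from zero, and positively homogeneous of degree $1+\alpha$. Hence $K^*(w)=\max_h\{h^Tw-K_\alpha(h)\}$ is finite and convex, and every maximizer is a subgradient of $K^*$ at $w$. A finite convex function is differentiable almost everywhere, and $W$ has a density. The maximizer $h(W)$ is thus almost surely unique. Locally uniform weak convergence to a continuous process with a unique maximizer, together with tightness of the maximizers, implies their weak convergence (van der Vaart and Wellner, 1996, Theorem 3.2.2). So $\widehat h_n\rightsquigarrow h(W)$.

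Finally, $h(W)^TW\ge K^*(W)\gtrsim\|W\|^{1+1/\alpha}$, and therefore $\|h(W)\|\gtrsim\|W\|^{1/\alpha}$. Thus $h(W)\ne0$ almost surely. Since $1/\alpha>1$, its tails are heavier than those of any normal vector. \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.
\item Becker, D., Kneip, A., and Patilea, V. (2021). Semiparametric inference for partially linear regressions with Box--Cox transformation. arXiv:2106.10723.
\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B}, 26, 211--252.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42, 1564--1597.
\item Colling, B. and Van Keilegom, I. (2020). Estimation of a semiparametric transformation model: A novel approach based on least squares minimization. \emph{Electron. J. Statist.}, 14, 769--800.
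\item de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Ehm, W., Gneiting, T., Jordan, A., and Kr\"uger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{J. Roy. Statist. Soc. B}, 78, 505--562.
\item Foster, A. M., Tian, L., and Wei, L. J. (2001). Estimation for the Box--Cox transformation model without assuming parametric error distribution. \emph{J. Amer. Statist. Assoc.}, 96, 1097--1101.
\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli}, 15, 614--633.
\item Hodges, J. L. and Lehmann, E. L. (1961). Comparison of the normal scores and Wilcoxon tests. \emph{Proc. Fourth Berkeley Symp.}, 1, 307--317.
\item Hothorn, T., Kneib, T., and B\"uhlmann, P. (2014). Conditional transformation models. \emph{J. Roy. Statist. Soc. B}, 76, 3--27.
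\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26, 755--770.
\item Li, P., Yu, T., Chen, B., and Qin, J. (2021). Maximum profile binomial likelihood estimation for the semiparametric Box--Cox power transformation model. arXiv:2105.08677.
\item Linton, O., Sperlich, S., and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. \emph{Ann. Statist.}, 36, 686--718.
\item Schervish, M. J. (1989). A general method for comparing probability assessors. \emph{Ann. Statist.}, 17, 1856--1879.
\item Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. \emph{Ann. Statist.}, 22, 439--459.
\item Shin, Y. (2008). Semiparametric estimation of the Box--Cox transformation model. \emph{Econometrics J.}, 11, 517--537.
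\item Smith, R. L. (1994). Nonregular regression. \emph{Biometrika}, 81, 173--183.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.}, 21, 76--99.
\item Yu, T., Li, P., Chen, B., Yuan, A., and Qin, J. (2021). Maximum pairwise-rank-likelihood-based inference for the semiparametric transformation model. arXiv:2103.13435.
\end{description}
\end{document}
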